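\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\R}{\mathbb R}
\newcommand{\Emu}{\mathbb E_\mu}
\newcommand{\Ehat}{\widehat{\mathbb E}}

\title{Approximation Preserving Coresets in One Round of Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustering algorithm is often run on a small weighted sample in place of the full data. Prabhu, Schwiegelshohn and Shyam proved that, for Euclidean $k$-means, $\tilde O(k\eps^{-3})$ sampled points suffice to turn any $\alpha$-approximation for the sample into a $(1+\eps)\alpha$-approximation for the data. Their proof samples twice, imports a dimension-free strong coreset theorem, and needs a concentration bound that treats far and close clusters separately. We give a short proof that does none of these things. It analyzes one round of ordinary sensitivity sampling by one exponential moment calculation, and the only probability bounds it quotes are those of Markov and Chernoff. The same argument gives their theorem for arbitrary metrics, as well as their concentration bound.
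\end{abstract}

\section{Introduction}

Coresets make clustering cheaper by replacing a large input with a small weighted subset. In the $k$-means problem, the input is a multiset $P$ of $n$ points in a metric space $(X,\dist)$, most often $\R^d$. A \emph{solution} is a nonempty set $S\subseteq X$ of at most $k$ centers. We write
\[
\cost(p,S)=\dist(p,S)^2,\qquad \cost(P,S)=\sum_{p\in P}\cost(p,S),\qquad \OPT(P)=\inf_S\cost(P,S).
\]
For a weighted set, each term of the sum is multiplied by its weight.

A weighted subset $\Omega\subseteq P$ is a \emph{strong coreset} if every solution $S$ satisfies
\begin{equation}\label{eq:preserve}
|\cost(\Omega,S)-\cost(P,S)|\le\eps\cost(P,S).
\end{equation}
In Euclidean space this requires $\Omega(k\eps^{-4})$ points in the worst case when $k$ is large \cite{HLW24}. Prabhu, Schwiegelshohn and Shyam \cite{PSS26} showed that $\tilde O(k\eps^{-3})$ points suffice if one only wants to carry approximation ratios from $\Omega$ back to $P$.\footnote{The notation $\tilde O(x)$ hides factors polylogarithmic in $x$.} Their construction, however, starts by building a strong coreset of size independent of $n$ and $d$. The weaker guarantee thus inherits the whole proof of the stronger one.

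\begin{center}
\fbox{\parbox{0.85\linewidth}{Can one show directly, without any theory of strong coresets, that a small sample preserves approximation ratios?}}
\end{center}

\subsection{Our Contributions}

We give such a proof. The following definition and both theorems are due to \cite{PSS26}, where they carry the same numbers. Our contribution is the argument.

\begin{definition}[$\beta$-Approximation Preserving Coresets]
A weighted set $\Omega$ is a \emph{$\beta$-approximation preserving coreset} ($\beta$-APC) for $P$ if there is a \emph{lifting} algorithm with the following property. On input $\Omega$ and any solution $S$ with $\cost(\Omega,S)\le\alpha\OPT(\Omega)$, it returns a solution $S'$ with $\cost(P,S')\le\alpha\beta\OPT(P)$.
\end{definition}

\begin{theorem}\label{thm:main}
For Euclidean $k$-means, a $(1+\eps)$-APC with $\tilde O(k\eps^{-3})$ points can be constructed in randomized polynomial time, and its lifting algorithm runs in polynomial time.
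\end{theorem}

\begin{theorem}\label{thm:main-metric}
For $k$-means in any metric space, the same holds for a $(4+\eps)$-APC with $\tilde O(k\eps^{-2})$ points.
\end{theorem}

The precise statements are Theorems~\ref{thm:euclid} and~\ref{thm:metric}. The sizes match those of \cite{PSS26}, including the logarithmic factor. Our lifting is deterministic, so a successful sample works for all $S$ and $\alpha$ at once. The two proofs compare as follows.

\begin{center}\small
\begin{tabular}{lll}
\toprule
 & Proof in \cite{PSS26} & This proof\\
\midrule
Imported coreset theorem & Euclidean strong coresets \cite{BCPSS24} & none\\
Rounds of sampling & two in $\R^d$, about $\log^* n$ in metrics & one\\
Terms in the sampling distribution & four & two\\
Quantities controlled per cluster & weight and cost & weight\\
Cases in the concentration proof & far and close clusters & no case split\\
\bottomrule
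\end{tabular}
\end{center}

\paragraph{Sensitivity sampling.}
Both results follow from Theorem~\ref{thm:sample}, which says that a sample preserves the cost of every solution described by a few of its own points. The concentration bound of \cite[Theorem~2.2]{PSS26} is the special case of descriptions of length zero, so it is reproved along the way.

\subsection{Related Work}

Sensitivity sampling originates with Langberg and Schulman \cite{LS10} and Feldman and Langberg \cite{FL11}. Bansal et al.\ \cite{BCPSS24} showed by chaining that it gives nearly optimal Euclidean strong coresets. The closest work to ours is \cite{PSS26}, from which we keep the plan of lifting to a small witness family and the event that all cluster weights are preserved. We also keep the splitting of a point's cost into the cost of its reference center and a remainder, versions of which appear in \cite{FL11,CLSSS22}. The Euclidean lifting rests on the subset-mean lemma of Inaba, Katoh and Imai \cite{IKI94}, an instance of Maurey's argument. We use its standard greedy form, cf.\ Jones \cite{Jones92}.

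Conditioning on the few sample points that describe a hypothesis is the \emph{sample compression} argument of Littlestone and Warmuth \cite{LW86}. Ben-David \cite{BD07} applied it to clustering, obtaining additive error for uniform samples of bounded data. Feldman, Monemizadeh and Sohler \cite{FMS07} used averages of sample points as candidate centers in a weak coreset of size $\tilde O(k\eps^{-5})$; see also the generalized range spaces of \cite{FL11}. Our exponential moment is an uncentered form of the self-normalized one of Bercu and Touati \cite{BT08}, which has also been used for generalization bounds with heavy-tailed losses \cite{HG23}. We claim neither tool as new. What we add is the observation that they combine in a few lines, and that the second moments they call for are bounded for all $k$-means solutions simultaneously.

Recent work on capacitated coresets changes the sampler to make cluster weights exact, by rescaling \cite{PSSW26} or by drawing balanced pairs \cite{PSS26b}. The latter also simplifies variance bounds. Those papers preserve the costs of all solutions and need covers of the solution space. Carmel and Krauthgamer \cite{CK26} analyze uniform sampling for $k=1$, and for larger $k$ on balanced, separated inputs. We know of no other proof of Theorem~\ref{thm:main} than that of \cite{PSS26}.

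\subsection{Technical Overview}

Lifting replaces each center by an average of about $1/\eps$ points of $\Omega$, and raises the cost on $\Omega$ by a factor of at most $1+\eps$. It is then enough to have \eqref{eq:preserve} for the lifted solutions and for one optimal solution. There are two obstacles.

\paragraph{Witnesses depend on the sample.}
The strong coreset in \cite{PSS26} supplies a small witness family that is fixed before the final sample is drawn. We take the union bound over \emph{positions} in the sample. A lifted solution is described by $r=O(k/\eps)$ of the $m$ positions. Once the points in those positions are revealed, the solution is fixed and the other points are still independent. It remains to limit the influence of the revealed points.

\paragraph{Single terms can be large.}
After subtracting the cost of the reference centers, the estimator has bounded second moment, but its range is large on clusters far from $S$. This is why Bernstein's inequality is applied only to close clusters in \cite{PSS26}. However, the \emph{empirical} second moment is bounded too, by the same calculation. We can therefore replace each term $u$ in the exponential moment by $u-u^2/2$. No bound on the range is then needed. Moreover, $u-u^2/2\le 1/2$ for all $u$, which also limits the influence of the revealed points.

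\subsection{Organization of the Paper}

Section~\ref{sec:sampling} states the sampler and its guarantee. Sections~\ref{sec:euclid} and~\ref{sec:metric} deduce Theorems~\ref{thm:main} and~\ref{thm:main-metric}. Appendix~\ref{sec:proof} proves the guarantee in full. Throughout, $\eps,\delta\in(0,1/2]$.

\section{Sensitivity Sampling}\label{sec:sampling}

\begin{algo}[\textsc{Sample}$(P,k,m)$]\label{alg:sample}\leavevmode
\begin{enumerate}
\item Compute a solution $A$ with $\cost(P,A)\le\gamma\OPT(P)$, where $\gamma\ge1$ is a constant. Assign each $p\in P$ to a nearest center $a(p)\in A$, discard unused centers, and let $C(p)$ be the cluster containing $p$.
\item Draw $q_1,\dots,q_m$ independently from the distribution
\[
\mu(p)=\frac12\left(\frac1{|A|\,|C(p)|}+\frac{\cost(p,A)}{\cost(P,A)}\right).
\]
\item Return $\Omega=\{q_1,\dots,q_m\}$, giving $q_i$ the weight $1/(m\mu(q_i))$.
\end{enumerate}
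\end{algo}

If $\cost(P,A)=0$, then $P$ has at most $k$ distinct points, and these points with their multiplicities form an exact coreset. We assume from now on that $\cost(P,A)>0$. The analysis uses only the bounds
\begin{equation}\label{eq:mu}
\mu(p)\ge\frac1{4k|C(p)|},\qquad \mu(p)\ge\frac{\cost(p,A)}{4\cost(P,A)},
\end{equation}
which also hold for the four-term distribution of \cite{PSS26}.

\paragraph{Remark.}
Step 1 is also the first step in \cite{PSS26}, and any constant-factor algorithm will do, such as \cite{KMNPSW04,MP04}. The remaining steps take $O(n+m\log n)$ time, so the running time guarantees of \cite{PSS26} carry over. All probabilities below are conditional on $A$.

\medskip
A \emph{decoder of length} $r\ge0$ is any map from $P^r$ to solutions. A decoder of length zero is a single solution.

\begin{theorem}\label{thm:sample}
Let $\mathcal G$ be a set of $N\ge1$ decoders of length $r$, chosen before the sample is drawn. Suppose that $\mu$ satisfies \eqref{eq:mu} and
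\begin{equation}\label{eq:m}
m\ge(240\gamma/\eps)^2\bigl(12k\ln(4k/\delta)+\ln N+r\ln(em)\bigr).
\end{equation}
Then, with probability at least $1-\delta$, inequality \eqref{eq:preserve} holds for every $S$ in the witness family
\[
\mathcal F=\{g(q_{i_1},\dots,q_{i_r}) : g\in\mathcal G,\ i_1,\dots,i_r\in[m]\}.
\]
\end{theorem}

The indices may repeat. To solve \eqref{eq:m} for $m$, put $c=(240\gamma/\eps)^2r$ and use $\ln(em)\le m/(2c)+\ln(2c)$. This shows that, for $r\ge1$, we can take
\begin{equation}\label{eq:size}
m=O\bigl(\eps^{-2}(k\log(k/\delta)+\log N+r\log(r/\eps))\bigr).
\end{equation}
The case $r=0$ gives Theorem~2.2 and Corollary~2.3 of \cite{PSS26}.

\begin{corollary}
A sample of size $O(\eps^{-2}(k\log(k/\delta)+\log N))$ satisfies \eqref{eq:preserve} for any $N$ prescribed solutions with probability at least $1-\delta$. An $n$-point metric has at most $n^k$ solutions, so there a sample of size $O(k\eps^{-2}\log(n/\delta))$ is a strong coreset with this probability.
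\end{corollary}

\section{Approximation Preserving Coresets for Euclidean Space}\label{sec:euclid}

\begin{theorem}\label{thm:euclid}
Let $P\subset\R^d$. For a suitable
\[
m=O\bigl(k\eps^{-3}\log(k/\eps)+k\eps^{-2}\log(1/\delta)\bigr),
\]
Algorithm~\ref{alg:sample} returns a $(1+\eps)$-APC with probability at least $1-\delta$. The lifting is deterministic and takes $O(md(k+1/\eps))$ time.
\end{theorem}

\paragraph{APC Construction.}
Set $\eps_0=\eps/4$ and $t=\lceil1/\eps_0\rceil$. Run Algorithm~\ref{alg:sample} once, with the size \eqref{eq:size} for accuracy $\eps_0$, $N=2$ and $r=kt$. This is the size in the theorem.

\paragraph{Witness family and cost preservation.}
We use two decoders. The first cuts its $kt$ arguments into $k$ consecutive blocks of length $t$ and returns the block averages. The second ignores its arguments and returns a fixed optimal solution $S^*$ for $P$; it is needed only in the analysis. By Theorem~\ref{thm:sample}, with probability at least $1-\delta$,
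\begin{equation}\label{eq:good}
(1-\eps_0)\cost(P,S)\le\cost(\Omega,S)\le(1+\eps_0)\cost(P,S)\qquad\text{for all }S\in\mathcal F.
\end{equation}

\paragraph{Lifting Algorithm.}
We choose the blocks greedily.

\begin{algo}[\textsc{Lift}$(\Omega,S)$]\label{alg:lift}
Partition $\Omega$ according to the nearest center in $S$. For each nonempty part $Q$, with weighted mean $c$:
\begin{enumerate}
\item Start with $v=0$. For $i=1,\dots,t$, choose $z_i\in Q$ minimizing $\|v+z_i-c\|$, and add $z_i-c$ to $v$.
\item Put the center $(z_1+\dots+z_t)/t$ into the output $S'$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:lift}
For every solution $S$, we have $S'\in\mathcal F$ and $\cost(\Omega,S')\le(1+1/t)\cost(\Omega,S)$.
\end{lemma}

\begin{proof}
The first decoder returns $S'$ on the chosen blocks, where we repeat a block if there are fewer than $k$ parts. Thus $S'\in\mathcal F$.

Fix a part $Q$. Scale its weights $w$ to sum to one, translate so that $c=0$, and let $\sigma^2=\sum_{z\in Q}w(z)\|z\|^2$. For every $s\in\R^d$,
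\[
\cost(Q,\{s\})=\sum_{z\in Q}w(z)\|z-s\|^2=\sigma^2+\|s\|^2.
\]
Taking $s=-v$ shows that some $z\in Q$ has $\|v+z\|^2\le\|v\|^2+\sigma^2$. After $t$ steps, therefore, $\|v\|^2\le t\sigma^2$. The new center is $v/t$, so its cost on $Q$ is at most $(1+1/t)\sigma^2$. The old center has cost at least $\sigma^2$. Undo the scaling and sum over the parts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
Assume \eqref{eq:good}, and let $S$ be any $\alpha$-approximate solution for $\Omega$. Both $S'$ and $S^*$ lie in $\mathcal F$, so
\begin{equation}\label{eq:chain}
\begin{aligned}
(1-\eps_0)\cost(P,S')&\le\cost(\Omega,S')\le(1+\eps_0)\cost(\Omega,S)\\
&\le(1+\eps_0)\alpha\cost(\Omega,S^*)\le(1+\eps_0)^2\alpha\OPT(P).
\end{aligned}
\end{equation}
Since $\eps_0\le1/5$, we have $(1+\eps_0)^2/(1-\eps_0)\le1+4\eps_0=1+\eps$. Algorithm~\ref{alg:lift} spends $O(mdk)$ time on the partition and $O(mdt)$ on the greedy steps.
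\end{proof}

\section{Approximation Preserving Coresets for Arbitrary Metrics}\label{sec:metric}

\begin{theorem}\label{thm:metric}
In any metric space, for a suitable $m=O(k\eps^{-2}\log(k/(\eps\delta)))$, Algorithm~\ref{alg:sample} returns a $(4+\eps)$-APC with probability at least $1-\delta$. The lifting is deterministic and uses $O(mk)$ distance evaluations.
\end{theorem}

\begin{proof}
Set $\eps_0=\eps/16$. Fix a solution $S^*$ of cost at most $(1+\eps_0)\OPT(P)$, which exists because $\OPT(P)\ge\cost(P,A)/\gamma>0$. Apply Theorem~\ref{thm:sample} with accuracy $\eps_0$ and two decoders of length $k$. One returns the set of its arguments, and the other returns $S^*$. Then \eqref{eq:size} gives the stated size, and \eqref{eq:good} holds with probability at least $1-\delta$.

As in \cite{PSS26}, lift $S$ by moving each $s\in S$ to a nearest point $s'\in\Omega$. The result $S'$ lies in $\mathcal F$. Every $q\in\Omega$ has
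\[
\dist(q,s')\le\dist(q,s)+\dist(s,s')\le2\dist(q,s),
\]
so $\cost(\Omega,S')\le4\cost(\Omega,S)$. If $S$ is $\alpha$-approximate for $\Omega$, the steps of \eqref{eq:chain} give
\[
\cost(P,S')\le\frac{4(1+\eps_0)^2}{1-\eps_0}\,\alpha\OPT(P)\le(4+\eps)\alpha\OPT(P).\qedhere
\]
\end{proof}

\appendix

\section{Sensitivity Sampling}\label{sec:proof}

For a function $f:P\to\R$, define
\[
\Emu f=\sum_{p\in P}\mu(p)f(p),\qquad \Ehat f=\frac1m\sum_{i=1}^m f(q_i),\qquad
P[f]=\Emu(f/\mu),\qquad \Omega[f]=\Ehat(f/\mu).
\]
Thus $P[f]$ is the sum of $f$ over $P$, and $\Omega[f]$ is its weighted sum over $\Omega$. We first prove a lemma about arbitrary functions and then apply it to costs.

\subsection{Functions Described by Few Sample Points}

\begin{lemma}\label{lem:compress}
Fix $\eta>0$ and a function $f_T:P\to\R$ for each $T\in P^r$. With probability at least $1-2(em)^re^{-\eta^2m}$, every function $f=f_{(q_{i_1},\dots,q_{i_r})}$ with $i_1,\dots,i_r\in[m]$ satisfies
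\[
|\Ehat f-\Emu f|\le\eta\left(1+\tfrac12\Ehat f^2+\tfrac12\Emu f^2\right).
\]
\end{lemma}

\begin{proof}
Let $\psi(u)=u-u^2/2$. For all real $u$,
\[
\psi(u)\le\tfrac12\qquad\text{and}\qquad e^{\psi(u)}\le1+u+u^2/2=1-\psi(-u).
\]
The second bound follows from $\psi(u)\le\ln(1+u)$ when $u\ge0$, and from $e^u\le1+u+u^2/2$ when $u\le0$. For any function $f$, put
\[
b_f=\Emu\psi(-\eta f),\qquad W_f(p)=\exp\bigl(\psi(\eta f(p))+b_f\bigr).
\]
The two bounds give $W_f\le e$ and $\Emu W_f\le(1-b_f)e^{b_f}\le1$.

Fix $i_1,\dots,i_r$ and condition on the sample points in these positions. This determines $f$. In the product $Z=\prod_{i=1}^mW_f(q_i)$, at most $r$ factors are now fixed, and each is at most $e$. The others are independent with mean at most $1$. Hence $Z$ has mean at most $e^r$. By Markov's inequality, except with probability $e^{r-\eta^2m}$,
\[
\eta^2\ge\frac{\ln Z}{m}=\eta(\Ehat f-\Emu f)-\frac{\eta^2}{2}(\Ehat f^2+\Emu f^2).
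\]
This is the required upper bound on $\Ehat f-\Emu f$. Apply the same argument to the functions $-f_T$, and take a union bound over both signs and all $m^r$ index tuples.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}}

Set $\eta=\eps/(240\gamma)$, so that \eqref{eq:m} reads $\eta^2m\ge12k\ln(4k/\delta)+\ln N+r\ln(em)$.

\paragraph{Cluster weights.}
Let $\mathcal E$ be the event that $\bigl|\Omega[\mathbf 1_C]-|C|\bigr|\le\eta|C|$ for every cluster $C$ of $A$. The Chernoff bound states that a sum $Y$ of independent $[0,1]$-valued variables with $\mathbb EY=M$ satisfies $\Pr[|Y-M|>\eta M]\le2e^{-\eta^2M/3}$ for $\eta\in(0,1)$. By \eqref{eq:mu}, it applies to
\[
Y=\sum_{i=1}^m\frac{\mathbf 1_C(q_i)}{4k|C|\mu(q_i)}=\frac m{4k}\cdot\frac{\Omega[\mathbf 1_C]}{|C|},\qquad M=\frac m{4k}.
\]
So $\mathcal E$ fails with probability at most $2ke^{-\eta^2m/(12k)}\le\delta/2$.

\paragraph{Second moments.}
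For an arbitrary solution $S$, let $U=\cost(P,S)+\cost(P,A)$ and define
\[
x(p)=\dist(a(p),S),\qquad y(p)=\dist(p,a(p)),\qquad f^S(p)=\frac{\cost(p,S)-x(p)^2}{\mu(p)\,U}.
\]
These definitions do not involve the sample, and they give
\begin{equation}\label{eq:split}
\cost(\Omega,S)-\cost(P,S)=\bigl(\Omega[x^2]-P[x^2]\bigr)+U\bigl(\Ehat f^S-\Emu f^S\bigr).
\end{equation}
Assume $\mathcal E$. Since $x(p)\le y(p)+\dist(p,S)$, we have $P[x^2]\le2U$. Since $x$ is constant on each cluster,
\begin{equation}\label{eq:anchor}
\bigl|\Omega[x^2]-P[x^2]\bigr|\le\eta P[x^2]\le2\eta U,
\end{equation}
and in particular $\Omega[x^2]\le4U$. Also $P[y^2]=\cost(P,A)\le U$. By \eqref{eq:mu} we have $y^2\le4\mu U$ pointwise, so $\Omega[y^2]\le4U$.

The triangle inequality gives $|\dist(p,S)-x(p)|\le y(p)$. The numerator of $f^S$ is therefore at most $y(2x+y)$ in absolute value, and
\[
(f^S)^2\le\frac{y^2(8x^2+2y^2)}{\mu^2U^2}\le\frac{32x^2+8y^2}{\mu U}.
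\]
Applying $\Emu$ and $\Ehat$ to this one inequality yields
\begin{equation}\label{eq:moments}
\Emu(f^S)^2\le\frac{32P[x^2]+8P[y^2]}U\le72,\qquad
\Ehat(f^S)^2\le\frac{32\,\Omega[x^2]+8\,\Omega[y^2]}U\le160.
\end{equation}
On $\mathcal E$, the bounds \eqref{eq:anchor} and \eqref{eq:moments} hold for all solutions $S$ simultaneously.

\paragraph{Union bound.}
For each $g\in\mathcal G$, apply Lemma~\ref{lem:compress} to the functions $f_T=f^{g(T)}$, without conditioning on $\mathcal E$. The total failure probability is at most $2N(em)^re^{-\eta^2m}\le\delta/2$. So with probability at least $1-\delta$, all $N$ conclusions hold together with $\mathcal E$. In that case \eqref{eq:moments} gives, for every $S\in\mathcal F$,
\[
|\Ehat f^S-\Emu f^S|\le\eta(1+80+36)=117\eta.
\]
Finally, $\cost(P,A)\le\gamma\cost(P,S)$, so $U\le2\gamma\cost(P,S)$. By \eqref{eq:split} and \eqref{eq:anchor},
\[
|\cost(\Omega,S)-\cost(P,S)|\le119\eta U\le238\gamma\eta\cost(P,S)\le\eps\cost(P,S).
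\]
This proves Theorem~\ref{thm:sample}. \qed

\end{document}
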